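# A SHORT CONVERGENCE PROOF FOR THE MIXTURE EM AND DATA AUGMENTATION ITERATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Shyamalkumar's (1996) convergence theorem for the EM iteration for a mixing distribution. Suppose that the data distribution has an $I_0$ projection on the class of mixtures, that it dominates this projection, and that the starting point is at finite divergence from a corresponding mixing distribution. Then the iterated mixtures converge to the projection almost everywhere and in total variation. Under Shyamalkumar's identifiability condition, the mixing distributions therefore converge weakly. The proof exhibits $n+1$ positive random variables, each of mean at most one, whose product does not depend on $n$, and applies $\log t\le t-1$. It needs no descent inequality and no theorem on minimizing sequences. The same device proves total variation convergence of the data augmentation method when the sampling density is positive and an invariant distribution exists.

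*Key words and phrases:* EM algorithm, mixing distribution, reverse information projection, data augmentation.

## 1 Introduction

This paper concerns two iterations on probability measures studied in Shyamalkumar (1996), which we cite as [S]. We begin with the notation.

Let $\mathcal X$ and $\Theta$ be Polish spaces and let $\mu$ be a $\sigma$-finite measure on $\mathcal X$. Let $f:\mathcal X\times\Theta\to[0,\infty)$ be jointly measurable, with each $f(\cdot,\theta)$ a probability density with respect to $\mu$. For a probability measure $\pi$ on $\Theta$, we write $m_\pi(x)=\int f(x,\theta)\,d\pi(\theta)$ for the mixture density and use the same symbol for the measure. Weak convergence is denoted by $\rightharpoonup$, and the total variation ($L_1$) norm by $\|\cdot\|$.

Given a probability measure $m$ on $\mathcal X$, the EM operator $T_m$ is defined by

$$dT_m(\pi)=r_\pi\,d\pi,\qquad r_\pi(\theta)=\int\frac{f(x,\theta)}{m_\pi(x)}\,dm(x).$$

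For the second operator, let $\nu$ be a $\sigma$-finite measure on $\Theta$. Let $g(\theta,x)$ be jointly measurable and a $\nu$ probability density in $\theta$ for each $x$. The data augmentation operator $W$ of Tanner and Wong (1987) sends $\pi$ to the measure with $\nu$ density

$$\int K(\theta,\gamma)\,d\pi(\gamma),\qquad\text{where }K(\theta,\gamma)=\int g(\theta,x)f(x,\gamma)\,d\mu(x).$$

The main theorem of [S], Theorem 3.3 there, gives conditions for weak convergence of the iterates $\pi_n=T_m^n(\pi_0)$. It allows a general $\Theta$ and an $m$ that is not itself a mixture. Our Theorem 3.1 contains it.

The earlier arguments known to us have two stages. The first shows that the divergence between $m_{\pi_n}$ and $m$ tends to its minimum.

- Csiszár and Tusnády (1984) obtain this from their theory of alternating minimization.
- In [S] it comes from a one-step descent inequality, proved by Jensen's inequality after a separate integrability lemma.
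- Chae, Martin and Walker (2017) give a brief form of that argument when $m$ is a mixture. Otherwise they appeal to Csiszár and Tusnády.
- Aubin-Frankowski, Korba and Léger (2022) use mirror descent.

The second stage passes from convergence of the divergences to convergence of the mixtures. Pinsker's inequality does this when $m$ is a mixture. For general $m$ one uses a theorem on minimizing sequences, which [S] quotes from Liese and Vajda (1987); see also Li (1999) and Larsson, Ramdas and Ruf (2024). For finite $\Theta$ compactness is available instead, and Iusem (1992) gives a short proof in the discrete setting.

Our proof replaces both stages by one computation. The density of $\pi_n$ with respect to $\pi_0$ is a product of $n$ integrals, which we read as a single expectation over $n$ conditionally independent observations. The fact that $\pi_n$ has mass one then forces the mixture densities to converge almost everywhere. We never evaluate a divergence at $\pi_1,\pi_2,\dots$, so we need not show that such divergences are finite or monotone. The only tools are $\log t\le t-1$ and the basic theorems of integration.

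Several ingredients are old. Lemma 2.1 is the standard first order condition (Bell and Cover (1980); [S], Lemma 2.5; Li (1999)). Identity (2) is a pointwise counterpart of the telescoping sums of Arimoto (1972) and Csiszár and Tusnády (1984). Working with a whole sample at once recalls Barron's (1987) treatment of Bayes predictive densities. Our contribution is the representation (3) and the direct passage from it to convergence, which we have not seen elsewhere.

Section 2 contains two lemmas, and Section 3.1 proves the main theorem from them. The rest of the paper is not needed for that proof. It recovers the locally compact case, the descent inequality and the finite case in Section 3, and the convergence of data augmentation in Section 4.

## 2 $I_0$ Projections and Products of Ratios

For a finite measure $P$ and a probability measure $Q$, put

$$I_0(P,Q)=\int\log\frac{dQ}{dP}\,dQ$$

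if $Q\ll P$, and $I_0(P,Q)=\infty$ otherwise. The negative part of the integrand is always $Q$-integrable, so $I_0(P,Q)<\infty$ means that the integrand is integrable.

Call $\pi^*$ *optimal* if $m^*=m_{\pi^*}$ is an $I_0$ projection of $m$ on the mixtures, that is, if

$$I_0(m^*,m)=\inf_\pi I_0(m_\pi,m)<\infty .$$

In that case $m\ll m^*\ll\mu$. Hence, for every $\pi$, the ratio $u_\pi=m_\pi/m^*$ is defined and finite $m$-a.e., and

$$\int\log u_\pi\,dm=I_0(m^*,m)-I_0(m_\pi,m)\le 0. \tag{1}$$

**Lemma 2.1** *Let $\pi^*$ be optimal. Then $\int u_\pi\,dm\le1$ for every $\pi$. The measures*

$$dQ_\theta(x)=\frac{f(x,\theta)}{m^*(x)}\,dm(x)$$

*satisfy $\int Q_\theta\,d\pi^*(\theta)=m$, and $Q_\theta$ is a probability measure for $\pi^*$-a.e. $\theta$.*

PROOF. For $t>0$, (1) applied to $(\pi^*+t\pi)/(1+t)$ gives

$$\int\frac{\log(1+tu_\pi)}{t}\,dm\le\frac{\log(1+t)}{t}\le1 .$$

The integrand is non-negative, so the first claim follows from Fatou's lemma as $t\downarrow0$. Taking $\pi=\delta_\theta$ gives $Q_\theta(\mathcal X)\le1$. By Tonelli's theorem $\int Q_\theta\,d\pi^*=m$. This has mass one, so $Q_\theta(\mathcal X)=1$ for $\pi^*$-a.e. $\theta$. □

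**Lemma 2.2** *Let $X_0,X_1,\dots$ be random elements, possibly dependent, with a common law $\lambda$. Let $u_0,u_1,\dots$ be $\lambda$-a.e. positive functions with $\int u_n\,d\lambda\le1$, and let $H$ be a positive random variable with $\log H$ integrable. Suppose that*

$$Z_n=\frac1{H\,u_0(X_0)\cdots u_{n-1}(X_{n-1})}$$

*has mean at most one for every $n\geq1$. Then $u_n\to1$, $\lambda$-a.e.*

PROOF. Let $\varphi(t)=t-1-\log t\ge0$ and $U_k=u_k(X_k)$. Since $U_0\cdots U_{n-1}Z_n=1/H$,

$$\sum_{k<n}\varphi(U_k)+\varphi(Z_n)=\sum_{k<n}(U_k-1)+(Z_n-1)+\log H. \tag{2}$$

The right side is integrable, with mean at most $E\log H$. Taking expectations and letting $n\to\infty$ gives $\int\sum_k\varphi(u_k)\,d\lambda\le E\log H$. Thus $\varphi(u_k)\to0$, $\lambda$-a.e. As $\varphi$ is bounded away from zero outside each neighborhood of $1$, the lemma follows. □

## 3 Convergence of the Iterates of $T_m$

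### 3.1 Case 1: Probability densities

**Theorem 3.1** *Let $\pi^*$ be optimal and let $I_0(\pi_0,\pi^*)<\infty$.*

*(a) The iterates $\pi_n=T_m^n(\pi_0)$ are well defined, and $m_{\pi_n}\to m^*$, $m$-a.e.*

*(b) If also $m^*\ll m$, then $\|m_{\pi_n}-m^*\|\to0$.*

*(c) If, in addition, $\|m_{\eta_n}-m^*\|\to0$ implies $\eta_n\rightharpoonup\pi^*$ for sequences of probability measures $\eta_n$, then $\pi_n\rightharpoonup\pi^*$.*

PROOF. Suppose $\pi^*\ll\pi$. Then $m_\pi>0$ wherever $m^*>0$, so $u_\pi>0$, $m$-a.e., and $T_m(\pi)$ has mass one by Tonelli's theorem. Moreover

$$r_\pi(\theta)=\int\frac{dQ_\theta}{u_\pi}$$

is positive $\pi^*$-a.e., so $\pi^*\ll T_m(\pi)$. By induction all the $\pi_n$ are probability measures dominating $\pi^*$. Write $u_n=u_{\pi_n}$ and $r_n=r_{\pi_n}$, so that $d\pi_n=r_0\cdots r_{n-1}\,d\pi_0$.

Draw $\vartheta$ from $\pi^*$ and, given $\vartheta$, draw $X_0,X_1,\dots$ independently from $Q_\vartheta$. By Lemma 2.1, each $X_k$ has law $m$ and $\int u_k\,dm\le1$. Put $h=d\pi^*/d\pi_0$ and $H=h(\vartheta)$. Then $\log H$ is integrable, with mean $I_0(\pi_0,\pi^*)$. With $Z_n$ as in Lemma 2.2, conditional independence gives

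$$E[Z_n\mid\vartheta]=\frac{r_0(\vartheta)\cdots r_{n-1}(\vartheta)}{h(\vartheta)}. \tag{3}$$

Therefore

$$EZ_n=\int_{\{h>0\}}r_0\cdots r_{n-1}\,d\pi_0=\pi_n\{h>0\}\le1 .$$

Lemma 2.2 yields $u_n\to1$, $m$-a.e., which is (a).

If $m^*\ll m$, this convergence also holds $m^*$-a.e. Both $m_{\pi_n}$ and $m^*$ have mass one, so

$$\|m_{\pi_n}-m^*\|=2\int(1-u_n)^+\,dm^*\to0$$

by bounded convergence. This is (b), and (c) follows. □

**Remark 3.1** Theorem 3.3 of [S] is part (c) under the stronger assumption that $m$ dominates every mixture. Theorem 3.1 of [S] is the case $m=m_{\pi^*}$, in which optimality and domination are automatic. We have not used the assumption in [S] that the $f(\cdot,\theta)$ have a common support.

**Remark 3.2** The starting condition appears in Theorem 3.3 of [S] with "$\le\infty$". This must be read as "$<\infty$", as in Theorems 3.1 and 3.2 there. Indeed, when $f>0$ every point mass is fixed by $T_m$, so an arbitrary start cannot be allowed.

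Almost everywhere convergence also handles locally compact parameter spaces directly. The hypotheses on $f$ below, and the compactification argument, are those used in the proof of Lemma 3.3 of [S].

**Corollary 3.1** *Assume the hypotheses of Theorem 3.1(b), and that $m_\pi=m^*$ only for $\pi=\pi^*$. Let $\Theta$ be locally compact, with one point compactification $\bar\Theta=\Theta\cup\{\infty\}$. Suppose $f$ has a non-negative measurable extension such that $c=\int f(x,\infty)\,d\mu(x)<1$ and, for $\mu$-a.e. $x$, $f(x,\cdot)$ is bounded and upper semicontinuous on $\bar\Theta$. Then $\pi_n\rightharpoonup\pi^*$.*

PROOF. Let $\rho$ be a subsequential weak limit of $\pi_n$ on the compact metrizable space $\bar\Theta$. By Theorem 3.1(a) and $m^*\ll m$, we have $m_{\pi_n}\to m^*$ $\mu$-a.e. on $\{m^*>0\}$. The portmanteau theorem then gives $m^*(x)\le\int f(x,\theta)\,d\rho(\theta)$, $\mu$-a.e. Integrating, we get $1\le1-(1-c)\rho\{\infty\}$. Hence $\rho\{\infty\}=0$ and $m_\rho=m^*$, so $\rho=\pi^*$. Thus $\pi_n\rightharpoonup\pi^*$ on $\bar\Theta$. The same holds on $\Theta$, because open subsets of $\Theta$ are open in $\bar\Theta$. □

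### 3.2 Case 2: Finite measures

In this sub-section we drop the normalization of $f$ and assume only that $\sup_\theta\int f(x,\theta)\,d\mu(x)<\infty$. Section 2 and Theorem 3.1(a) remain valid, since the normalization was first used in part (b). The descent inequality, Theorem 3.2 of [S], comes from the case $n=1$ of our construction.

**Corollary 3.2** *If $\pi^*$ is optimal and $I_0(\pi_0,\pi^*)<\infty$, then*

$$I_0(\pi_1,\pi^*)\le I_0(\pi_0,\pi^*)-\big(I_0(m_{\pi_0},m)-I_0(m^*,m)\big).$$

PROOF. By (2), $\varphi(U_0)$ and $\varphi(Z_1)$ are integrable, and hence so are $\log U_0$ and $\log Z_1$. We have $d\pi^*/d\pi_1=h/r_0$, $\pi^*$-a.e. So (3) and Jensen's inequality give

$$I_0(\pi_1,\pi^*)=-E\log E[Z_1\mid\vartheta]\le-E\log Z_1=E\log H+E\log U_0 .$$

The first term on the right is $I_0(\pi_0,\pi^*)$, and (1) evaluates the second. □

The next result is due to Csiszár and Tusnády (1984) and contains Theorem 3.4 of [S]. We deduce it by the usual subsequence argument.

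**Corollary 3.3** *Let $\Theta$ be finite, let $\pi_0$ charge every point, and let $\inf_\pi I_0(m_\pi,m)<\infty$. Then $\pi_n$ converges to an optimal measure.*

PROOF. With $C=1/\min_\theta\pi_0\{\theta\}$ we have $m_\pi\le Cm_{\pi_0}$ for all $\pi$. So $I_0(m_{\pi_0},m)$ is finite, and

$$I_0(m_\pi,m)=I_0(m_{\pi_0},m)+\int\log\frac{m_{\pi_0}}{m_\pi}\,dm$$

is lower semicontinuous in $\pi$ by Fatou's lemma. An optimal $\pi^*$ therefore exists. Note also that $I_0(\pi_0,\pi)<\infty$ for every $\pi$.

Let $\pi'$ be a subsequential limit of $\pi_n$. By Theorem 3.1(a), $m_{\pi'}=m^*$, $m$-a.e., so $\pi'$ is optimal by (1). Corollary 3.2, applied at each step with $\pi'$ in place of $\pi^*$, shows that $I_0(\pi_n,\pi')$ is non-increasing. It tends to zero along the subsequence, hence along the whole sequence. On a finite set this means $\pi_n\to\pi'$. □

### 3.3 Application

Let $\Theta$ be finite and let $x_1,\dots,x_N$ be observations, each having positive density under some $\theta$. Restrict $f$ to the observed points, let $\mu$ be counting measure on them, and let $m$ be the empirical distribution. Then $I_0(m_\pi,m)$ differs from $-N^{-1}\sum_i\log m_\pi(x_i)$ by a constant. By Corollary 3.3, the EM algorithm started from positive weights converges to a maximum likelihood estimate of the weights, whether or not that estimate is unique.

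## 4 Convergence of Data Augmentation

Theorem 4.4 of [S] proves convergence of the iterates of $W$ when a fixed point exists, under five conditions on $f$, $g$ and $\pi_0$. Of those conditions we keep only the positivity of $f$. The resulting statement is known, being a case of the theorem of Doob (1948). Kulik and Scheutzow (2014) prove Doob's theorem by coupling, and Forré (2026) by a minorization argument. Yu (2008) gives an entropy proof for data augmentation. Here we derive the statement from Lemma 2.2, in the spirit of the classical entropy and reversed martingale proofs for Markov chains.

**Theorem 4.1** *Suppose that $f>0$ everywhere and that $W(\pi^*)=\pi^*$ for a probability measure $\pi^*$. Then $\|W^n(\pi_0)-\pi^*\|\to0$ for every probability measure $\pi_0$.*

PROOF. Since $f>0$, we have $K(\theta,\gamma)>0$ exactly when $\int g(\theta,x)\,d\mu(x)>0$, a condition free of $\gamma$. So all the measures $W(\pi)$, including the $W(\delta_\gamma)$ and $\pi^*$, are mutually equivalent. Let $\vartheta_0,\vartheta_1,\dots$ be the stationary Markov chain with initial law $\pi^*$ and transitions $W(\delta_\gamma)$. The pairs $X_n=(\vartheta_n,\vartheta_{n+1})$ then have a common law $\lambda$, which is equivalent to $\pi^*\otimes\pi^*$.

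Suppose first that $\varepsilon\pi^*\le\pi_0\le M\pi^*$ for some $0<\varepsilon\le M<\infty$. The operator $W$ preserves these bounds, so $W^n(\pi_0)$ has a $\pi^*$ density $p_n$ with values in $[\varepsilon,M]$. Put

$$u_n(\gamma,\theta)=\frac{p_n(\gamma)}{p_{n+1}(\theta)},\qquad H=\frac1{p_0(\vartheta_0)} .$$

The second marginal of $p_n(\gamma)\,d\lambda(\gamma,\theta)$ is $p_{n+1}\,d\pi^*$, so $\int u_n\,d\lambda=1$. The product in Lemma 2.2 collapses to $Z_n=p_n(\vartheta_n)$, which has mean one. Hence $u_n\to1$, and so $p_n(\gamma)-p_{n+1}(\theta)\to0$, for $\pi^*\otimes\pi^*$-a.e. $(\gamma,\theta)$. By bounded convergence,

$$\int|1-p_{n+1}|\,d\pi^*\le\iint|p_n(\gamma)-p_{n+1}(\theta)|\,d\pi^*(\gamma)\,d\pi^*(\theta)\to0 .$$

For general $\pi_0$ we have $W(\pi_0)\ll\pi^*$. Given $\delta>0$, truncate its density above and below and renormalize. This gives a probability measure $\rho$ of the kind just treated, with $\|W(\pi_0)-\rho\|<\delta$. A Markov operator does not increase total variation distance, so $\limsup_n\|W^n(\pi_0)-\pi^*\|\le\delta$. □

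## References

Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inform. Theory* **18**, 14–20.

Aubin-Frankowski, P.-C., Korba, A. & Léger, F. (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *Adv. Neural Inf. Process. Syst.* **35**.

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 85–91. Springer, New York.

Bell, R. M. & Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Math. Oper. Res.* **5**, 161–166.

Chae, M., Martin, R. & Walker, S. G. (2017). Applications of an algorithm for solving Fredholm equations of the first kind. arXiv:1709.02695.

Csiszár, I. & Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions* **Suppl. 1**, 205–237.

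Doob, J. L. (1948). Asymptotic properties of Markoff transition probabilities. *Trans. Amer. Math. Soc.* **63**, 393–421.

Forré, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

Iusem, A. N. (1992). A short convergence proof of the EM algorithm for a specific Poisson model. *Braz. J. Probab. Stat.* **6**, 57–67.

Kulik, A. & Scheutzow, M. (2014). A coupling approach to Doob's theorem. arXiv:1407.8353.

Larsson, M., Ramdas, A. & Ruf, J. (2024). The numeraire e-variable and reverse information projection. arXiv:2402.18810.

Li, J. Q. (1999). *Estimation of Mixture Models.* Ph.D. thesis, Yale University.

Liese, F. & Vajda, I. (1987). *Convex Statistical Distances.* Teubner, Leipzig.

Shyamalkumar, N. D. (1996). Cyclic $I_0$ projections and its applications in statistics. Technical Report #96-24, Department of Statistics, Purdue University.

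Tanner, M. A. & Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *J. Amer. Statist. Assoc.* **82**, 528–540.

Yu, Y. (2008). A bit of information theory, and the data augmentation algorithm converges. arXiv:0811.0174.
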